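# Settling Time of Saturated Boundary Control for Lossless Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless 1D linear hyperbolic systems with constant speeds are considered under a saturated boundary input. The quantity studied is the time needed to reduce, by a prescribed factor, the $L^2$ norm of every initial condition of amplitude at most $A$, for large $A$. Unless the eigenfrequencies form finitely many arithmetic progressions, this time is at least of order $A\sqrt{\log A}$, whatever the control law. Under a Hautus-type condition, the exact order is found in two cases. It is $A$ when the eigenfrequencies form finitely many progressions. It is $A\sqrt{\log A}$ when they do not and the transit times span a two-dimensional space over $\mathbb Q$. In both cases, a static saturated feedback attains the optimal order and tolerates in-domain disturbances of sufficiently small amplitude.

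---

Networks of strings, transmission lines and pipes are modeled by hyperbolic equations in one space variable and are usually actuated at the boundary [2]. Their actuators have a limited range, so it matters how long they take to remove a large oscillation.

Shreim, Ferrante and Prieur [1] design a saturated boundary feedback for the system (1) below by means of matrix inequalities. Evaluating the first inequality of [1, Theorem 2] at the vector $(y,-Ky)$ gives $H^\top P\Lambda H\le e^{-\mu}P\Lambda$, with $P$ positive diagonal and $\mu>0$. Their plants therefore dissipate energy even without control. At the edge of this class lie the lossless plants, $H^\top P\Lambda H=P\Lambda$, for which the actuator has to do all the work. How fast can it do so?

For a single string, saturated boundary damping is asymptotically stabilizing [3], but finite-energy data may decay arbitrarily slowly [4]. A stronger bound on the data is thus needed. Semi-global and semi-uniform estimates for regular data are given in [5], [6], and local $L^\infty$ stability of saturated hyperbolic systems is studied in [7]. The closest result known to us is due to Ovseevich and Fedorov [8]. For one closed string under a bounded point load, they show that the minimal damping time is asymptotically proportional to the amplitude of the Riemann invariant. Both [4] and [8] involve a single transit time.

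We show that this proportionality can fail as soon as there are two transit times. Each lossless plant is assigned an integer $\rho\ge0$, which vanishes exactly when its eigenfrequencies form finitely many arithmetic progressions. For data of amplitude $A$, the worst-case settling time of any control is at least of order $A(\log A)^{\rho/2}$. Under a Hautus-type condition, a static gain attains this order if $\rho=0$ or if the transit times have rational rank two. These two cases cover all $2\times2$ systems satisfying that condition. For a star of $n\ge3$ strings with rationally independent transit times, $\rho=n-1$, and only the lower bound is proved.

The mechanism is that incommensurate delays act as hidden space variables, in which waves disperse and can be focused on a Besicovitch set. Several of the tools are borrowed. Indexing waves by a lattice is standard for difference equations [9], and the spectral surface is familiar from quantum graphs [10]. Placing wave packets along a Besicovitch set is Fefferman's idea [11], which we combine with a variant of the Perron tree in [12]. The upper bound uses low-gain design [13] and the Fefferman–Córdoba $L^4$ method [14]; see [15] for that method on degenerate curves.

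Section I formulates the problem, and Section II defines $\rho$. The lower bound is proved in Section III and the feedback is designed in Section IV. Section V treats two examples.

### Notation

Euclidean norms and Lebesgue measure are written $|\cdot|$, and $L^p$ or $\ell^p$ norms are written $\|\cdot\|_p$. We set $\langle x\rangle=(1+|x|^2)^{1/2}$ and $P_a(s)=a/(a^2+s^2)$, so that $P_a*P_b=\pi P_{a+b}$. The positive constants $c,C$ may change from line to line. They depend only on the plant and the saturation levels, unless a subscript indicates otherwise. We write $a\asymp b$ if $cb\le a\le Cb$.

## I. Problem Statement

### A. Problem setup

As in [1], consider
$$
\begin{aligned}
&X_t+\Lambda X_z=Nd, && t>0,\ z\in(0,1),\\
&X(t,0)=HX(t,1)+B\sigma(u(t)), && X(0,\cdot)=X_0 .
\end{aligned}\tag{1}
$$
Here $X(t,z)\in\mathbb R^n$, the matrices are real, and $\Lambda=\operatorname{diag}(\lambda_j)>0$. The map $\sigma$ clips each $u_j$ to $[-\bar u_j,\bar u_j]$, and $\underline u=\min_j\bar u_j>0$. The dead zone is $\phi(u)=\sigma(u)-u$ and the output is $y=X(\cdot,1)$. The transit times are $\tau_j=1/\lambda_j$, with minimum $\underline\tau$ and maximum $\bar\tau$.

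After the change of variables $X\mapsto(P\Lambda)^{1/2}X$, losslessness takes the following form, which is assumed throughout.

**Assumption 1.** $H^\top H=I$.

The *eigenfrequencies* are the real $\zeta$ for which $I-\operatorname{diag}(e^{-i\zeta\tau_j})H$ is singular. Their set is denoted by $\mathcal S$. The next condition is needed only for upper bounds. It always holds when $B$ has rank $n$.

**Assumption 2.** There is $c>0$ such that, for all $\zeta\in\mathbb R$ and $e\in\mathbb C^n$,
$$|e-\operatorname{diag}(e^{-i\zeta\tau_j})He|+|B^\top He|\ge c|e|.$$

### B. Notion of solution

Solutions are defined by integration along characteristics. Proceeding in steps of length $\underline\tau$ gives a unique solution for $X_0\in L^2$ and bounded $d$, both for measurable inputs and for feedbacks $u=Ky$.

Let $f_j(t)=X_{0,j}(1-\lambda_jt)$ on $[0,\tau_j)$ and $f_j=0$ elsewhere, and extend all signals by zero to $t<0$. For $d=0$,
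$$y_j(t)=f_j(t)+\big(Hy+B\sigma(u)\big)_j(t-\tau_j).\tag{2}$$

States are measured with the inner product $(X,\tilde X)=\int_0^1X^\top\Lambda^{-1}\tilde X\,dz$ and its norm $\|\cdot\|$, so that $\|X_0\|=\|f\|_2$. Any solutions of $X_t+\Lambda X_z=0$ satisfy
$$
\|X(t)\|^2=\sum_j\int_t^{t+\tau_j}y_j^2,\qquad
\frac d{dt}(X,\tilde X)=X(t,0)^\top\tilde X(t,0)-y^\top\tilde y .\tag{3}
$$

**Definition 1.** Let $\theta\in(0,1)$ and $d=0$. The *settling time* $\mathcal T_\theta(A)$ is the infimum of the times $T$ such that every $X_0$ with $\|X_0\|_\infty\le A$ admits a measurable input $u$ giving $\|X(T)\|\le\theta\|X_0\|$.

**Problem 1.** Find the order of $\mathcal T_\theta(A)$ as $A\to\infty$, and design a gain $K$ for which $u=Ky$ attains it.

## II. Spectral Geometry of the Open-Loop System

Let $r$ be the rank of the group $G=\sum_j\mathbb Z\tau_j$. Choose a basis $\ell_1,\dots,\ell_r$ of $G$ whose first element is the positive generator of $G\cap\mathbb Q\underline\tau$. In particular $\ell_1\le\underline\tau$. Define the lattice
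$$\Gamma=\Big\{\Big(\sum_jn_j\ell_j,\ n_2,\dots,n_r\Big):n_j\in\mathbb Z\Big\}\subset\mathbb R\times\mathbb R^{r-1}.$$
Its points are written $p=(t,x)$. Distinct points have distinct times $t$. Let $p_j\in\Gamma$ be the point with time $\tau_j$. For $\vartheta=(\zeta,\xi)$, set
$$U(\vartheta)=\operatorname{diag}(e^{-ip_j\cdot\vartheta})H,\qquad \Delta=\det(I-U),\qquad \Sigma=\{\vartheta\in\mathbb R^r:\Delta(\vartheta)=0\}.$$
These objects are periodic under $\Gamma^*=\{\vartheta:\Gamma\cdot\vartheta\subset2\pi\mathbb Z\}$, and $\mathcal S=\{\zeta:(\zeta,0)\in\Sigma\}$. By Kronecker's theorem, the $\xi$-components of $\Gamma^*$ are dense in $\mathbb R^{r-1}$.

**Definition 2.** A *sheet* is a real-analytic function $\omega$ on an open ball of $\mathbb R^{r-1}$ such that $(\omega(\xi),\xi)\in\Sigma$. The *dispersion index* $\rho\le r-1$ is the largest rank attained by the Hessian of a sheet. If $r=1$, then $\rho=0$.

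For real $\vartheta$, let $\delta(\vartheta)$ be the smallest singular value of $I-U(\vartheta)$.

**Proposition 1.**

*(a) Let $\xi$ be real. Then $\|(I-U(\zeta,\xi))^{-1}\|\le C/|\operatorname{Im}\zeta|$ for $0<|\operatorname{Im}\zeta|\le1$. For real $\zeta$, there is $(\zeta',\xi)\in\Sigma$ with $|\zeta-\zeta'|\le C\delta(\zeta,\xi)$.*

*(b) If $\rho=0$ or $r=2$, then near each $(\zeta_0,\xi_0)\in\Sigma$,*
$$\Delta=h\prod_j(\zeta-\omega_j(\xi))^{m_j},\tag{4}$$
*where $h$ is analytic and nonvanishing, and the $\omega_j$ are distinct sheets with $\omega_j(\xi_0)=\zeta_0$. They are affine if $\rho=0$.*

*(c) One has $\rho=0$ if and only if $\mathcal S$ is a finite union of arithmetic progressions $a+b\mathbb Z$, $b>0$.*

*Proof.* (a) One has $\|U\|\le e^{\underline\tau\operatorname{Im}\zeta}$ for $\operatorname{Im}\zeta<0$, and $\|U^{-1}\|\le e^{-\underline\tau\operatorname{Im}\zeta}$ for $\operatorname{Im}\zeta>0$. This gives the first bound.

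For real $\zeta$, $U$ is unitary, so its eigenvalues $e^{-i\beta(\zeta)}$ and unit eigenvectors $e(\zeta)$ can be chosen analytic [16]. Differentiation gives $\beta'=e^*\Lambda^{-1}e\ge\underline\tau$. An eigenvalue at distance $\delta$ from $1$ therefore reaches $1$ when $\zeta$ moves by at most $C\delta$.

(b) By Weierstrass preparation, $\Delta$ is a nonvanishing factor times a monic polynomial in $\zeta$ with coefficients analytic in $\xi$. By (a), the roots are real for real $\xi$. If $r=2$, apply Rellich's theorem [16]: a monic real-rooted polynomial depending analytically on one real parameter has analytic roots.

For any $r$, the roots are analytic on a ball of real $\xi$ where the number of distinct roots is maximal. If $\rho=0$, they are affine there, and the resulting factorization extends by analyticity.

(c) Let $\rho=0$. By analyticity, $\Delta$ vanishes on the whole of each hyperplane in (4). Since $\mathbb R^r/\Gamma^*$ is compact, $\Sigma$ consists of the $\Gamma^*$-translates of finitely many such hyperplanes. The translates of one hyperplane meet the axis $\xi=0$ in a coset of a nonzero subgroup of $\mathbb R$. This coset is discrete because $\mathcal S$ is, so it is a progression.

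For the converse, note that $(\mathcal S\times\{0\})+\Gamma^*$ is dense in $\Sigma$. Indeed, given $(\zeta_0,\xi_0)\in\Sigma$, take $(\zeta',\xi')\in\Gamma^*$ with $\xi'$ close to $\xi_0$. The Weierstrass polynomial at $\xi'$ has a real root $\zeta$ close to $\zeta_0$, and $\zeta-\zeta'\in\mathcal S$.

If $\mathcal S$ is a finite union of progressions, $\Sigma$ is therefore a finite union of cosets of proper closed subgroups of $\mathbb R^r$. Hence it lies in countably many hyperplanes. By Baire's theorem and analyticity, every sheet is affine. ∎

## III. Lower Bound for Arbitrary Controls

A bounded input can draw energy from a wave only in proportion to the $L^1$ norm of its boundary trace. We construct bounded data whose free trace has a small $L^1$ norm relative to the energy. The geometric ingredient is a Perron tree with graded pivots.

**Lemma 1.** *Let $\rho,J\ge1$ be integers and $\nu=2^J$. There are slopes $b_0,\dots,b_{\nu-1}\in[-C,C]$ such that*
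$$\Big|\bigcup_j\big(j+\nu sb_j+[0,1]\big)\Big|\le\frac{C\nu}{Js^{1/\rho}},\qquad 0<s\le1,\tag{5}$$
*where $C$ depends only on $\rho$.*

*Proof.* Set $s_l=((J+1-l)/J)^\rho$ for $1\le l\le J+1$. Write $j=\nu\sum_{l=1}^J\epsilon_l2^{-l}$ with $\epsilon_l\in\{0,1\}$, and define $b_j=-\sum_l\epsilon_l2^{-l}/s_l$. These slopes are bounded because $1/s_l\le l^\rho$ for $l\le J$. Moreover,
$$j+\nu sb_j=\nu\sum_l\epsilon_l2^{-l}(1-s/s_l).$$
Let $s_{a+1}<s\le s_a$ and $L=J+1-a$, so that $L\ge Js^{1/\rho}$. For $1\le h<L$,
$$0\le \frac{s}{s_{a+h}}-1\le\Big(\frac L{L-h}\Big)^\rho-1\le\frac{\rho h(h+1)^\rho}{L}.$$
Thus the points sharing their first $a$ digits lie in an interval of length $C\nu2^{-a}/L$. The union in (5) has measure at most $C\nu/L+2^a$, and $2^a=2\nu2^{-L}\le\nu/L$. ∎

**Proposition 2.** *For every sufficiently large $T$, there is $X_0\ne0$ with $\|X_0\|_\infty\le1$ whose output for $u=0$, $d=0$ satisfies*
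$$\int_0^T|y|\,dt\le CT(\log T)^{-\rho/2}\|X_0\|^2.\tag{6}$$

*Proof.* By Proposition 1(a), $\mathcal S\neq\emptyset$. If $\rho=0$, the real or imaginary part of an eigenfunction suffices. Let $\rho\ge1$.

*Step 1: wave packets.* Choose a sheet whose Hessian has rank $\rho$. Shrink its ball so that $I-U(\omega(\xi),\xi)$ has constant rank, and hence a smooth unit null vector $e(\xi)$. After permuting $\ell_2,\dots,\ell_r$, the first $\rho$ components of $-\nabla\omega$ cover a cube centered at some $v^*\in\mathbb R^\rho$ as $\xi$ ranges over a compact part of the ball.

Let $W=\sqrt T$, and let $\nu=2^J$ be the largest power of two below $cW$, with $c$ small. For each $\alpha\in\{0,\dots,\nu-1\}^{r-1}$, choose $\xi_\alpha$ in that compact set so that $v_\alpha=-\nabla\omega(\xi_\alpha)$ satisfies
$$v_{\alpha,l}=v^*_l+(\nu/W)b_{\alpha_l},\qquad 1\le l\le\rho .$$
Fix a smooth $\psi\ge0$ of integral one, supported in the unit ball, and set
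$$Y_\alpha(t,x)=W^{r-1}\int e^{i(t\omega(\xi)+(x-W\alpha)\cdot\xi)}\,e(\xi)\,\psi(W(\xi-\xi_\alpha))\,d\xi .$$
Since $Ue=e$, each $Y_\alpha$ solves
$$Y_j(p)=(HY)_j(p-p_j),\qquad j=1,\dots,n.\tag{7}$$

Substitute $\xi=\xi_\alpha+\eta/W$. For $|t|\le T$, the part of the phase that is nonlinear in $\eta$ has bounded derivatives. Integration by parts gives
$$|Y_\alpha(t,x)|\le C\big\langle(x-W\alpha-tv_\alpha)/W\big\rangle^{-r}.\tag{8}$$
The same substitution shows that $|Y_\alpha|\ge1/2$ when $0\le t\le\bar\tau$, $|x-W\alpha|\le W/4$ and $T$ is large.

*Step 2: compression.* Let $Y=\sum_\alpha\pm Y_\alpha$ with independent fair signs. By (8), $|Y|\le C$ for $-1\le t\le\bar\tau$, whatever the signs. Put $V=(\nu W)^{r-1}$ and
$$\mathcal E=\sum_{p\in\Gamma,\ 0\le t<\underline\tau}|Y(p)|^2,\qquad \mathcal L=\sum_{p\in\Gamma,\ 0\le t\le T}|Y(p)|.$$
Since $\ell_1\le\underline\tau$, every $x\in\mathbb Z^{r-1}$ occurs in the first sum. Hence $\mathbb E\,\mathcal E\ge cV$.

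The cubes $Q_\alpha(t)=W\alpha+tv_\alpha+[0,W)^{r-1}$ have volumes summing to $V$. Apply (5) with $s=t/T$ in each of the first $\rho$ coordinates. In each remaining coordinate, the cubes stay in an interval of length $CT\le C\nu W$. Therefore
$$\Big|\bigcup_\alpha Q_\alpha(t)\Big|\le CVJ^{-\rho}\,T/t,\qquad 0<t\le T.$$

Let $\Phi$ be the $\ell^2$ norm in $\alpha$ of the right-hand side of (8). Then
$$\mathbb E|Y|\le\Phi\le C\sum_{\beta\in\mathbb Z^{r-1}}\langle\beta\rangle^{-r}\Big(\sum_\alpha\mathbf 1_{Q_\alpha(t)+W\beta}\Big)^{1/2}.$$
The function $\Phi$ changes by a bounded factor over unit distances, so its lattice sum is controlled by its integral. The Cauchy–Schwarz inequality gives
$$\mathbb E\,\mathcal L\le C\int_0^TV^{1/2}\Big|\bigcup_\alpha Q_\alpha(t)\Big|^{1/2}dt\le CVTJ^{-\rho/2}.$$
Some choice of signs thus yields $\mathcal L<CTJ^{-\rho/2}\mathcal E$. Replace $Y$ by its real or imaginary part, whichever carries at least half of $\mathcal E$.

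*Step 3: return to (1).* Define
$$y^\varepsilon(t)=\sum_{(t',x)\in\Gamma}Y(t',x)\,\mathbf 1_{[0,\varepsilon)}(t-t').$$
By (7) and (2), for $t\ge0$ this is the free output of the datum with $f_j=y_j^\varepsilon\mathbf 1_{[0,\tau_j)}$.

The coefficients with $-1\le t'\le T$ are absolutely summable, and their times are distinct. After removing an arbitrarily small $\ell^1$ tail, the finitely many remaining pulses are disjoint for small $\varepsilon$. Hence, for small $\varepsilon$,
$$\|X_0\|_\infty\le C,\qquad \|X_0\|^2\ge\varepsilon\mathcal E/2,\qquad \int_0^T|y^\varepsilon|\le2\varepsilon\mathcal L .$$
Dividing $X_0$ by $C$ and using $J\asymp\log T$ gives (6). ∎

**Theorem 1.** *Under Assumption 1, there is $c>0$ such that, for every $\theta\in(0,1)$ and all sufficiently large $A$,*
$$\mathcal T_\theta(A)\ge c(1-\theta)\,A(\log A)^{\rho/2}.$$

*Proof.* Let $\tilde X$ be the free solution from Proposition 2, with output $\tilde y$. Let $X$ start from $AX_0$ under any input. By (3), $\|\tilde X(t)\|=\|X_0\|$ and $\frac d{dt}(X,\tilde X)=\sigma(u)^\top B^\top H\tilde y$. For $t\le T$, (6) then gives
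$$\|X(t)\|\ge\frac{(X(t),\tilde X(t))}{\|X_0\|}\ge\Big(1-\frac{CT}{A(\log T)^{\rho/2}}\Big)\|AX_0\| .$$
For $T=c(1-\theta)A(\log A)^{\rho/2}$, with $c$ small and $A$ large, the factor in parentheses exceeds $\theta$. ∎

**Remark 1.** For fixed $T$, both sides of (6) are continuous in $X_0\in L^2$. The slowly damped data can therefore be taken in $C_c^\infty(0,1)$.

## IV. Stability Analysis and Control Design

Assumption 2 holds throughout this section. We use the gain
$$K=-kB^\top H,\qquad 0<k\le k_0:=\min\{1/4,\|B\|^{-2}\}.$$
The constants $c,C,\kappa$ do not depend on $k$. The *linear loop* is (1) with $\sigma(u)$ replaced by $Ky$, and its state is denoted by $Z$.

For a smooth periodic matrix $M(\vartheta)=\sum_{p\in\Gamma}E(p)e^{-ip\cdot\vartheta}$, write
$$M(\mathsf D)f=\sum_{(t,x)\in\Gamma}E(t,x)f(\cdot-t),\qquad\|M\|_{\mathcal W}=\sum_p\|E(p)\| .$$
This operator has norm at most $\sup\|M\|$ on $L^2$, and at most $\|M\|_{\mathcal W}$ on $L^\infty$. The norm $\|\cdot\|_{\mathcal W}$ is submultiplicative.

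We shall use finite families of cutoffs $\chi\in C_c^\infty(\mathbb R^r)$, with small supports, whose $\Gamma^*$-translates sum to one. For such a family,
$$E(p)=c_\Gamma\sum_\chi\int_{\mathbb R^r}\chi Me^{ip\cdot\vartheta}\,d\vartheta,\qquad c_\Gamma=|\mathbb R^r/\Gamma^*|^{-1}.\tag{9}$$

### A. Sufficient Conditions

Set $U_k=U(I-kH^\top BB^\top H)$ and $M_k=(I-U_k)^{-1}$.

**Proposition 3.** *On $\mathbb R^r$ one has $\|M_k\|\le C/(k+\delta)$. The Fourier coefficients of $M_k$ vanish outside the cone $\{t\ge0,\ |x|\le Ct\}$. For $d=0$, the linear loop has output $y=M_k(\mathsf D)f$ and satisfies*
$$\|Z(t)\|\le\kappa e^{-ckt}\|X_0\|.\tag{10}$$

*Proof.* By periodicity and density, Assumption 2 holds with $U(\vartheta)$ in place of $U(\zeta,0)$, for every real $\vartheta$. Let $|e|=1$, $\eta=B^\top He$ and $a=|e-U_ke|$. Then
$$2a\ge|e|^2-|U_ke|^2=2k|\eta|^2-k^2|B\eta|^2\ge k|\eta|^2.\tag{11}$$
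Hence $c\le a+C|\eta|\le a+C\sqrt{a/k}$, which gives $a\ge ck$. Also $a\ge\delta-Ck$. Together these prove the bound on $M_k$.

As $s\uparrow1$, the series $\sum_{j\ge0}s^jU_k^j$ tends uniformly to $M_k$. This proves the support property, and (2) then gives $y=M_k(\mathsf D)f\in L^2$.

By (3) and (11), $k\|B^\top Hy\|_2^2\le\|X_0\|^2$. Assumption 2 and Plancherel's theorem give
$$\|y\|_2\le C\|f\|_2+C\|B^\top Hy\|_2\le Ck^{-1/2}\|X_0\|.$$
Since $\|Z\|$ is nonincreasing, (3) yields $t\|Z(t)\|^2\le\bar\tau\|y\|_2^2\le Ck^{-1}\|X_0\|^2$. The norm is thus halved in time $C/k$, and (10) follows by iteration. ∎

The next result shows that the saturated loop follows the linear one whenever the clipped part of the input is small in $L^2$.

**Proposition 4.** *Let $X$ and $Z$ solve the saturated and linear loops with the same $X_0$ and $d$, and let $y$ be the output of $Z$. For $T\ge1$,*
$$\sup_{[0,T]}\|X-Z\|\le C\sqrt T\,\|\phi(Ky)\|_{L^2(0,T)}.\tag{12}$$
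*Moreover, the distance between two solutions of the saturated loop with the same $d$ is nonincreasing.*

*Proof.* Let $\tilde y$ be the output of $X-Z$. Put $\eta=B^\top H\tilde y$, $w=\sigma(Ky+K\tilde y)-\sigma(Ky)$ and $\phi=\phi(Ky)$. Each component of $\sigma$ is nondecreasing and $1$-Lipschitz, so $-k\eta^\top w\ge|w|^2$. By (3) and $k\|B\|^2\le1$,
$$\frac d{dt}\|X-Z\|^2=2\eta^\top(w+\phi)+|B(w+\phi)|^2\le C|\tilde y||\phi|+C|\phi|^2 .$$
Let $S$ be the supremum in (12). By (3), $\int_0^T|\tilde y|^2\le CTS^2$. Hence $S^2\le C\sqrt T\,S\|\phi\|_{L^2(0,T)}+C\|\phi\|_{L^2(0,T)}^2$, which gives (12). For two saturated solutions, the same computation holds with $\phi=0$. ∎

### B. Amplitude Estimates

**Proposition 5.** *Assume $\rho=0$ or $r=2$, and let $\varepsilon\in(0,1)$. For bounded $X_0$, the output $y=M_k(\mathsf D)f$ splits on $[0,1/(\varepsilon k)]$ as $y^{(1)}+y^{(2)}$, where*
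$$\|y^{(1)}\|_\infty\le C_\varepsilon\Big(\log\frac1k\Big)^{\rho/2}\|X_0\|_\infty,\qquad \|y^{(2)}\|_2\le\varepsilon k^{-1/2}\|X_0\|.$$

*Proof for $\rho=0$.* We use the following division principle. Suppose that a holomorphic function, divided by a product of real affine functions, is bounded on the real points near a generic point of each polar hyperplane. Then the quotient is holomorphic. Indeed, the numerator vanishes on each hyperplane, so a factor can be cancelled, and the argument repeats.

Work near a point of $\Sigma$ and use (4). For real $\xi$ at which the $\omega_j(\xi)$ are distinct, Proposition 1(a) shows that $(I-U)^{-1}$ has simple poles in $\zeta$, with residues $\|R_j(\xi)\|\le C$. The residue formula expresses $R_j$ as a holomorphic matrix divided by powers of the differences $\omega_j-\omega_l$. Applying the division principle to each $R_j$, and then to the remainder, gives
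$$(I-U)^{-1}=R_0(\zeta,\xi)+\sum_j\frac{R_j(\xi)}{\zeta-\omega_j(\xi)}$$
with all matrices $R_j$ holomorphic.

Let $V_k(\zeta,\xi)=(I-U(\zeta-ik,\xi))^{-1}$. By the Neumann series, its coefficients are $e^{-kt}E^0(t,x)$, where $E^0$ is independent of $k$ and vanishes for $t<0$. Insert the decomposition into (9), use $(L-ik)^{-1}=i\int_0^\infty e^{-isL-ks}ds$, and let $k\to0$. Since the $\omega_j$ are affine,
$$\|E^0(t,x)\|\le C\langle(t,x)\rangle^{-r-2}+C\sum_{\chi,j}\int_0^\infty\big\langle(t-s,\ x+s\nabla\omega_j)\big\rangle^{-r-2}ds .$$
The sum of $\|E^0\|$ over a slab $l\le t<l+1$ is therefore bounded uniformly in $l$. As $f$ is supported in $[0,\bar\tau]$, this gives
$$\|V_k\|_{\mathcal W}\le C/k,\qquad\|V_k(\mathsf D)f\|_\infty\le C\|f\|_\infty,\qquad\|V_k(\mathsf D)f\|_2\le Ck^{-1/2}\|f\|_2 .\tag{13}$$
For the last bound, note that the $L^2$ norm on $[l,l+1]$ is at most $Ce^{-kl}\|f\|_2$.

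Let $D_k=U(\zeta-ik,\xi)-U_k$, so that $\|D_k\|_{\mathcal W}\le Ck$. Then $M_k=\Theta^{-1}V_k$, where
$$\Theta=I+V_kD_k,\qquad\Theta^{-1}=I-M_kD_k .$$
Thus $\|\Theta\|_{\mathcal W}\le C$ and $\sup\|\Theta^{-1}\|\le C$, and the spectrum of $\Theta^*\Theta$ stays in a fixed compact interval of $(0,\infty)$. Approximate $1/s$ on this interval by a real polynomial $\Pi$, and take
$$y^{(1)}=\big(\Pi(\Theta^*\Theta)\Theta^*V_k\big)(\mathsf D)f .$$
By (13), both bounds hold for a sufficiently accurate $\Pi$, chosen independently of $k$.

*Proof for $r=2$, $\rho=1$.* It suffices to show that
$$\int_0^T|y|^4\,dt\le CT\log T\,\|f\|_\infty^2\|f\|_2^2,\qquad T\ge2.\tag{14}$$
Indeed, one then takes $T=1/(\varepsilon k)$ and $y^{(2)}=y\mathbf 1_{\{|y|>\lambda\}}$, with $\lambda^2=C\varepsilon^{-3}\log T\,\|f\|_\infty^2$.

*Step 1: lifting.* Fix $s\in[0,\ell_1)$ and an integer $R\ge1$. On $\Gamma_s=\Gamma+(s,0)$, define
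$$F(t,x)=f(t)\mathbf 1_{\{|x|\le R+CT\}},\qquad \hat F(\vartheta)=\sum_{p\in\Gamma_s}F(p)e^{-ip\cdot\vartheta}.$$
By Proposition 3, the convolution of $F$ with the coefficients of $M_k$ equals $y(t)$ at all $p\in\Gamma_s$ with $0\le t\le T$ and $|x|\le R$.

The symbol $(I-(1+k)U)^{-1}=-\sum_{l\ge1}(1+k)^{-l}U^{-l}$ maps $F$ to a sequence supported in $t<0$, because $F_j$ is supported in $t<\tau_j$. We may therefore replace $M_k$ by $\tilde M_k=M_k-(I-(1+k)U)^{-1}$. At the points just described,
$$y(t)=c_\Gamma\sum_\chi Y_\chi(p),\qquad Y_\chi(p)=\int_{\mathbb R^2}\chi\tilde M_k\hat Fe^{ip\cdot\vartheta}d\vartheta .$$
Unitarity gives $\|(I-(1+k)U)^{-1}\|\le C/(k+\delta)$. The resolvent identity then gives $\|\tilde M_k\|\le Ck/(k+\delta)^2$.

*Step 2: reduction to scalar waves.* Choose each $\chi$ supported inside a box $[\zeta_0-a,\zeta_0+a]\times\mathcal I$ such that (4) holds near $[\zeta_0-4a,\zeta_0+4a]\times\mathcal I$ and $|\omega_j-\zeta_0|\le a$ on $\mathcal I$. For boxes centered off $\Sigma$, require instead that the larger box miss $\Sigma$, and put $\omega_1\equiv\zeta_0$. By Proposition 1(a), the matrix
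$$b=\tilde M_k\Big/\sum_lP_k(\zeta-\omega_l(\xi))$$
is bounded, uniformly in $k$, for $|\zeta-\zeta_0|\le3a$ and $\xi\in\mathcal I$. Substituting $\zeta=\omega_j(\xi)+v$ gives
$$Y_\chi(t,x)=\sum_j\int_{-2a}^{2a}P_k(v)e^{itv}\int_{\mathcal I}e^{i(t\omega_j(\xi)+x\xi)}\,b(\omega_j(\xi)+v,\xi)\,\hat g_{j,v}(\xi)\,d\xi\,dv,$$
where $\hat g_{j,v}(\xi)=(\chi\hat F)(\omega_j(\xi)+v,\xi)$.

Since $F$ is supported in $0\le t\le\bar\tau$, integration by parts gives $|g_{j,v}(x)|\le C\sum_{(t',x')}|F(t',x')|\langle x-x'\rangle^{-2}$. Each integer $x'$ carries boundedly many terms. Hence $\|g_{j,v}\|_\infty\le C\|F\|_\infty$ and $\|g_{j,v}\|_2\le C\|F\|_2$.

Next, $\xi\mapsto b(\omega_j(\xi)+v,\xi)$ has uniformly bounded variation. The real and imaginary parts of its entries are quotients of real-analytic functions of $(\xi,v,k)$, defined near the compact box $\mathcal I\times[-2a,2a]\times[0,k_0]$. The denominators do not vanish for $0<k\le k_0$, and the same is true of the $\xi$-derivatives.

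Gabrielov's finiteness theorem [17, Theorem 3.14] implies that, for a real-analytic function near such a box, the zero set in $\xi$ has a number of connected components bounded independently of $(v,k)$. Each of these real and imaginary parts is therefore bounded and has boundedly many intervals of monotonicity.

Lemma 2 of the Appendix, Minkowski's inequality and $\int P_k=\pi$ now give, for every $T'\ge2$,
$$\int_{-T'}^{T'}\!\int_{\mathbb R}|Y_\chi|^4\,dx\,dt\le CT'\log T'\,\|F\|_\infty^2\|F\|_2^2 .\tag{15}$$

*Step 3: averaging.* The Fourier transform of $Y_\chi$ is supported in a fixed compact set. A Schwartz reproducing kernel and Hölder's inequality give
$$|Y_\chi(p)|^4\le C\int|Y_\chi(p')|^4\langle p-p'\rangle^{-10}dp'.$$
Sum over the lattice and use (15) with $T'=2^lT$, $l\ge0$. This yields
$$\sum_{p\in\Gamma_s,\ 0\le t\le T,\ |x|\le R}|y(t)|^4\le CT\log T\,\|F\|_\infty^2\|F\|_2^2 .$$
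For each integer $x$, the times in $\Gamma_s$ form a progression of step $\ell_1$. Integrating in $s$ therefore gives
$$(2R+1)\int_0^T|y|^4\le CT\log T\,(2R+2CT+1)\,\|f\|_\infty^2\|f\|_2^2 .$$
Letting $R\to\infty$ proves (14). ∎

### C. Control Design

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\rho=0$ or $r=2$. For each $\theta\in(0,1)$ there is $c_\theta>0$ with the following property. Given $A\ge2$, set*
$$K=-kB^\top H,\qquad k=\frac{c_\theta}{A(\log A)^{\rho/2}} .$$
*There is $\bar d>0$, depending on $k$, such that if $\|X_0\|_\infty\le A$ and $\|d\|_\infty\le\bar d$, the solution of (1) with $u=Ky$ satisfies, for all $t\ge0$,*
$$\|X(t)\|\le\Big(\kappa e^{-ckt}+\frac\theta2\Big)\|X_0\|+\frac C{\sqrt k}\Big(\int_0^t\|d(s)\|_2^2\,ds\Big)^{1/2}.\tag{16}$$
*The constants $\kappa,c,C$ do not depend on $A$ or $\theta$.*

*Proof.* Write the linear solution as $Z^0+Z^d$, the responses to $X_0$ and to $d$. By (10), Duhamel's formula and the Cauchy–Schwarz inequality, $\|Z^d(t)\|$ is bounded by the last term of (16).

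The output of $Z^d$ is $y^d=M_k(\mathsf D)g$, where $g$ consists of the integrals of $Nd$ along characteristics. Thus $\|y^d\|_\infty\le C\|M_k\|_{\mathcal W}\,\bar d$. Choose $\bar d$ so that $|Ky^d|\le\underline u/2$. Then $Z^d$ also solves the saturated loop.

Let $T=1/(\varepsilon k)$, with $\varepsilon$ depending only on $\theta$ and fixed below. Split the output of $Z^0$ by Proposition 5. Uniformly in $A\ge2$,
$$|Ky^{(1)}|\le C_\varepsilon c_\theta\big(1+|\log c_\theta|\big)^{\rho/2}.$$
Take $c_\theta$ so small that this is at most $\underline u/2$ and $k\le k_0$. On $[0,T]$, the dead zone evaluated along $Z^0+Z^d$ is then bounded by $|Ky^{(2)}|$. Proposition 4 gives
$$\sup_{[0,T]}\|X-Z^0-Z^d\|\le C\sqrt T\,k\,\varepsilon k^{-1/2}\|X_0\|=C\sqrt\varepsilon\,\|X_0\| .$$

Fix $\varepsilon$ so that $C\sqrt\varepsilon+\kappa e^{-c/\varepsilon}\le\theta/2$. Together with (10), this proves (16) for $t\le T$ and gives $\|X(T)-Z^d(T)\|\le\frac\theta2\|X_0\|$. By Proposition 4, this distance does not increase afterwards. ∎

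**Corollary 1.** *Let Assumptions 1 and 2 hold and fix $\theta\in(0,1)$. As $A\to\infty$, with constants depending on $\theta$:*

1. *$\mathcal T_\theta(A)\asymp A$ if and only if $\mathcal S$ is a finite union of arithmetic progressions.*
2. *If $r=2$ and $\mathcal S$ is not such a union, then $\mathcal T_\theta(A)\asymp A\sqrt{\log A}$.*

*In both cases the gain of Theorem 2 solves Problem 1.*

*Proof.* With $d=0$, (16) gives $\|X(t)\|\le\theta\|X_0\|$ for $t\ge\log(2\kappa/\theta)/(ck)$. Combine this with Theorem 1 and Proposition 1(c). ∎

## V. Examples

**Two speeds and one actuator.** Let $0<\beta<\pi/2$ and
$$\Lambda=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad H=\begin{pmatrix}\cos\beta&-\sin\beta\\ \sin\beta&\cos\beta\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.$$
If $Ue=e$ and $(He)_1=0$, then $e_1=0$, and hence $e_2=0$. By compactness of $\mathbb R^r/\Gamma^*$, Assumption 2 holds.

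For rational $\lambda$ one has $r=1$. For irrational $\lambda$, the phases $s_j=p_j\cdot\vartheta$ are linear coordinates, in which $\Sigma$ is
$$\cos\frac{s_1+s_2}2=\cos\beta\,\cos\frac{s_1-s_2}2 .$$
Its branches express $s_1+s_2$ as nonconstant periodic analytic functions of $s_1-s_2$. They contain no segment, so $\rho=1$. Consequently,
$$\mathcal T_\theta(A)\asymp\begin{cases}A,&\lambda\in\mathbb Q,\\ A\sqrt{\log A},&\lambda\notin\mathbb Q.\end{cases}$$
The speeds $1$ and $\sqrt2$ used in [1] fall in the second case.

For fixed $T$ and $X_0$, both sides of (6) are continuous in $\lambda$. By the proof of Theorem 1, $\sup_{A\ge2}\mathcal T_\theta(A)/A$ therefore tends to infinity as rational values of $\lambda$ approach an irrational one.

**A star of strings.** Let $n\ge3$, let the $\tau_j$ be rationally independent, and let $H=\frac2n\mathbf 1\mathbf 1^\top-I$. This describes $n$ strings with free ends and round-trip times $\tau_j$, joined at a Kirchhoff node. In the coordinates $s_j$, the surface $\Sigma$ contains
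$$\sum_jg(s_j)=0,\qquad g(s)=\tan(s/2).$$
Since $g'>0$, this is locally the graph of a sheet. Where all $h_j=g(s_j)$ are nonzero, its Gaussian curvature is a nonzero multiple of
$$\sum_j\frac{g'(s_j)^2}{g''(s_j)}=\frac12\sum_j\Big(h_j+\frac1{h_j}\Big).$$
This sum does not vanish at $h=(1,\dots,1,1-n)$. Hence $\rho=n-1$. For any $B$, including full actuation, Theorem 1 gives $\mathcal T_\theta(A)\ge c(1-\theta)A(\log A)^{(n-1)/2}$ for large $A$.

## VI. Conclusion

The settling time of lossless hyperbolic systems under boundary saturation has been bounded from below in terms of the curvature of their spectral surface. Under a Hautus-type condition, the systems that settle in time proportional to the amplitude have been characterized, and the exact order has been found for rational rank two. In these cases no control law improves on the order achieved by a static low gain.

Two questions remain. No upper bound is proved here when $r\ge3$ and $\rho\ge1$, and it is natural to ask whether Theorem 1 is sharp there. Also, (16) contains the residual term $\frac\theta2\|X_0\|$. We do not know whether exponential decay, or exact steering to rest, is possible on the same time scale.

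## Appendix: Auxiliary Results

The following estimate is proved by the method of [14]. Inflection points have to be allowed without losing more than one logarithm. Write $\|b\|_{BV}=\sup|b|+\operatorname{Var}b$.

**Lemma 2.** *Let $\omega$ be real-valued and analytic near a compact interval $\mathcal I$. There is $C$, depending only on $\omega$ and $\mathcal I$, such that for all $T\ge2$, all Schwartz functions $g$ and all $b$ of bounded variation,*
$$\int_{-T}^T\!\int_{\mathbb R}\Big|\int_{\mathcal I}e^{i(t\omega(\xi)+x\xi)}b(\xi)\hat g(\xi)\,d\xi\Big|^4dx\,dt\le C\|b\|_{BV}^4\,T\log T\,\|g\|_\infty^2\|g\|_2^2 .$$

*Proof.* A function of bounded variation is a superposition of indicators of half-lines. By M. Riesz's theorem it is a Fourier multiplier on $L^4(\mathbb R)$, of norm at most $C\|b\|_{BV}$. This settles the cases where $\omega$ is affine or $T$ is bounded.

Otherwise, split $\mathcal I$ into finitely many pieces. After translating or reflecting $\xi$, and reversing $t$ if necessary, we may assume that $\mathcal I\subset[0,a]$ and that, for some integer $\mu\ge2$,
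$$|\omega''(\xi)|\asymp|\xi|^{\mu-2}\ \text{ on }[-a,2a],\qquad\omega''>0\ \text{ on }(0,2a].$$

*Decomposition.* Put $s(\xi)=\sqrt T|\xi|^{\mu/2}$. Define $\xi_j\ge0$ by $s(\xi_j)=j$, and set $v_j=\omega'(\xi_j)$ and $W_j=(j+1)/\xi_{j+1}$. Take $\varphi\in C_c^\infty(-2/3,2/3)$ whose integer translates sum to one, and let
$$\varphi_0=\varphi\circ s,\qquad\varphi_j=\varphi(s-j)\mathbf 1_{\{\xi>0\}},\quad 1\le j\le s(a)+1 .$$
These functions sum to one on $[0,a]$. For large $T$, they are supported in $[-a,2a]$.

The support of $\varphi_j$ has length at most $C/W_j$. On it, $|\varphi_j^{(h)}|\le CW_j^h$ for $h\le2$, and $T|\omega''|\le CW_j^2$. Moreover,
$$T(v_{j+1}-v_j)\asymp W_j,\qquad c\le W_j\le C\sqrt T .\tag{17}$$
Let $\hat g_j=\varphi_j\hat g$ and $w_j=\int e^{i(t\omega+x\xi)}\hat g_j\,d\xi$. By the multiplier bound, it suffices to estimate $\sum_jw_j$.

*Orthogonality.* Let $\psi$ be a Schwartz function with compactly supported Fourier transform and $|\psi|\ge1$ on $[-1,1]$. Put $\psi_T=\psi(t/T)$. For $j,l\ge1$, the space-time Fourier transform of $\psi_T^2w_jw_l$ is supported on points
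$$\big(\omega(\xi)+\omega(\xi')+O(1/T),\ \xi+\xi'\big),\qquad\xi\in\operatorname{supp}\varphi_j,\quad \xi'\in\operatorname{supp}\varphi_l .$$

These sets have bounded overlap. To see this, fix a point and write $\{\xi,\xi'\}=\{\bar\xi\pm h\}$ with $0\le h\le\bar\xi$. The point determines $\bar\xi$. The $h$-derivative of $\omega(\bar\xi+h)+\omega(\bar\xi-h)$ is at least $ch\bar\xi^{\mu-2}$, so the point determines $h$ up to $CT^{-1/2}\bar\xi^{1-\mu/2}$. Since $s'\le C\sqrt T\,\bar\xi^{\mu/2-1}$ on $[0,2\bar\xi]$, it determines $\{j,l\}$ up to a bounded error.

Plancherel's theorem, together with the triangle inequality for the term $w_0$, gives
$$\Big\|\psi_T\sum_jw_j\Big\|_4^4\le C\sum_{j,l\ge0}\iint|\psi_T|^4|w_j|^2|w_l|^2 .\tag{18}$$

*Pairs of waves.* Insert a slightly wider cutoff of the same form, equal to one on $\operatorname{supp}\varphi_j$, and integrate by parts twice. This writes $w_j(t,\cdot)$ as the convolution of $g_j$ with a kernel bounded by $C\langle t/T\rangle^2P_{W_j}(x+tv_j)$. Hence
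$$|w_j(t,x)|^2\le C\langle t/T\rangle^4\big(P_{W_j}*|g_j|^2\big)(x+tv_j).$$
Since $|\psi_T|^4\langle t/T\rangle^8\le CTP_T(t)$, the convolution law for the kernels $P$ gives
$$\iint|\psi_T|^4|w_j|^2|w_l|^2\le CT\int|g_j|^2\,\big(P_{R_{jl}}*|g_l|^2\big),\qquad R_{jl}=W_j+W_l+T|v_j-v_l| .\tag{19}$$

*Summation.* Fix $j$ and a dyadic number $R$, and let $\mathcal J=\{l:R\le R_{jl}<2R\}$. For $l\in\mathcal J$, the intervals $[Tv_l,Tv_{l+1})$ are disjoint and lie within $CR$ of $Tv_j$. By (17), $\sum_{l\in\mathcal J}W_l\le CR$.

Let $Q$ be an interval of length $R$. Split $g$ into its parts inside and outside the concentric interval $3Q$. Apply Plancherel's theorem to the first part, and the kernel bound $|\check\varphi_l|\le CP_{W_l}$ to the second. This gives
$$\sum_{l\in\mathcal J}\int_Q|g_l|^2\le CR\|g\|_\infty^2\Big(1+\sum_{l\in\mathcal J}\frac{W_l^2}{R^2}\Big)\le CR\|g\|_\infty^2 .$$
Since $P_{R_{jl}}\le2P_R$, it follows that $\sum_{l\in\mathcal J}P_{R_{jl}}*|g_l|^2\le C\|g\|_\infty^2$.

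By (17), only $O(\log T)$ values of $R$ occur. Summing (19) over $l$, and then over $j$ with $\sum_j\|g_j\|_2^2\le C\|g\|_2^2$, bounds (18) by $CT\log T\,\|g\|_\infty^2\|g\|_2^2$. ∎
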